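\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bq}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\bf Edge density of states of random band matrices with random parameters in $d\le3$. Dimensional reduction.}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Random band matrices on $\mathbb Z^d$, $d\le3$, with symmetrically distributed subgaussian entries are considered. The diagonal part and the strength of the band are bounded and independent from site to site. We prove that near a regular square-root edge the density of states has a universal scaling limit as the width $b$ grows. For fixed nonzero disorder the window is $b^{-4d/(8-d)}$. The limit is the sum of the graphs of a cubic field theory in $d-2$ dimensions. For $d=2$ its density is $\pi^{-2}(\Ai^2+\Bi^2)^{-1}$. For $d=3$ it is given by the complex ground state energy of the cubic oscillator.
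\end{abstract}

{\bf 1.} Random band matrices describe disordered systems which have a spatial structure and still contain a large parameter, the width $b$ of the band. At $b=\infty$ the density of states typically ends in a square root. One wants to know the function which replaces this singularity at large finite $b$.

Silvestrov \cite{S95} found that, when the diagonal and the strength of a one-dimensional band drift slowly, the Dyson equation at the edge becomes Painlev\'e I. For a homogeneous band he predicted a window $b^{-4/5}$ \cite{S95,S97}. Sodin \cite{Sodin} proved this prediction, with a limit defined by a sum over graphs, and Liu and Zou \cite{LZ} developed the method in dimensions $d<4$. Closed formulas, again of Painlev\'e type, were recently obtained for the edge of a one-dimensional multichannel white noise operator \cite{FLD}. We know of no earlier closed formula for the edge profile of a band matrix in two or three dimensions.

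In this note the two parameters of \cite{S95} are taken to be random. On $\mathbb Z^d$, $d\in\{1,2,3\}$, consider
\bq\label{H}
H_{xy}=h_x\delta_{xy}+\sqrt{w_xw_y}\,V_{xy},
\ee
where the Hermitian band matrix $V$ has the second moment
\bq\label{V}
\E\,V_{xy}V_{x'y'}=S_{xy}(\delta_{xy'}\delta_{yx'}+\tau\delta_{xx'}\delta_{yy'}),\qquad
S_{xy}=\frac{F((x-y)/b)}{\sum_{x'}F(x'/b)} .
\ee
The profile $F\ge0$ is even, bounded, compactly supported and Riemann integrable, with $\int F=1$. We put $Q_{ij}=\frac12\int x_ix_jF(x)dx$ and $q=\sqrt{\det Q}$.

The entries are $V_{xy}=\sqrt{S_{xy}}X_{xy}$, independent up to Hermiticity. The off-diagonal $X_{xy}$ have a fixed subgaussian law, either real and symmetric ($\tau=1$) or complex and rotation invariant ($\tau=0$). The diagonal ones have a fixed real symmetric subgaussian law. Gaussian entries, random signs and random phases are all allowed.

All the $h_x$ and $w_x$ are independent of each other and of $V$. They are distributed as two variables $h$ and $w$, whose laws may depend on $b$. We suppose that, for a fixed $\delta>0$, we have $|h|\le1/\delta$ and $\delta\le w\le1/\delta$, and that there are real numbers $E,u_*$ with
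\bq\label{reg}
E-h-wu_*\ge\delta,\qquad \gamma_*:=\frac{w}{E-h-wu_*},\qquad \E\gamma_*=u_*,\qquad \E\gamma_*^2=1 .
\ee
This says that $E$ is a regular upper edge of the $b=\infty$ spectrum. For $w=1$ and a fixed law of $h$ it amounts to $\E(\sup h-h)^{-2}>1$. It therefore holds for uniform or Bernoulli disorder of any strength. The laws will enter the scaling only through $E$ and
\bq\label{agv}
a=\E(\gamma_*^2/w),\qquad g=\E\gamma_*^3,\qquad v=\Var\gamma_* .
\ee
Finally, the disorder must not be too weak. As $b\to\infty$ we require
\bq\label{weak}
v\gg b^{-2/5}\ \ (d=1),\qquad v\gg b^{-1}(\log b)^{3/2}\ \ (d=2),\qquad v\gg b^{-3/4}\ \ (d=3).
\ee
This is automatic if the laws are fixed and $h,w$ are not both constant.

Under these assumptions the edge has a scaling profile which depends on $d$ alone (Theorem 1). For fixed laws its width is of order $b^{-4/7}$, $b^{-4/3}$, $b^{-12/5}$ in $d=1,2,3$. For $d=2$ and $d=3$ we find the profile in closed form (Theorem 2).

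Below $b$ is large. The constants $c,C>0$ depend only on $d,F,\delta$ and the laws of the $X_{xy}$.

\medskip
{\bf 2.} The quantity we study is the density of states $\mu_b$. It is the limit, at fixed $b$, of the normalized eigenvalue distribution of $H$ restricted to a growing cube. Its moments are $\E(H^n)_{00}$, and we collect them in the averaged Green function
\[
G(z)=\sum_{n\ge0}\E(H^n)_{00}\,z^{-n-1},
\]
regarded as a formal series. Adding a constant to $h$ and $E$, we assume $0\le h\le2/\delta$. A series in $1/z$ is called \emph{positive} if its coefficients are nonnegative. We write $f\preceq\bar f$ if the coefficients of $\bar f$ bound the moduli of those of $f$.

Expand $(z-H)^{-1}$ in powers of $V$, and put $\gamma^0_x=w_x/(z-h_x)$. For Gaussian entries, Wick's theorem gives a sum over the gluings in pairs of the sides of a $2n$-gon with a distinguished corner. Twisted gluings are allowed only if $\tau=1$. Each gluing is a map $\mathfrak m$ with one face and a root vertex $o$; for $n=0$ it is a single vertex. Thus
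\bq\label{Wick}
G=\sum_{\mathfrak m}\ \sum_{x:\,x_o=0}\Pi(\mathfrak m,x)\prod_lS_l\ \ \E\Big[\frac{\gamma^0_0}{w_0}\prod_i(\gamma^0_{x_i})^{\deg i}\Big].
\ee
Here $x$ assigns sites to the vertices $i$, and $S_l=S_{x_ix_{i'}}$ for an edge $l=\{i,i'\}$. In the Gaussian case $\Pi=1$.

For general entries (\ref{Wick}) remains true if $\Pi$ contains a factor $M_j$ for each lattice bond which carries $j$ edges of $\mathfrak m$. Here $M_j$ is the ratio of $\E|X_{xy}|^{2j}$ to its Gaussian value, so $M_1=1$ and $0\le M_j\le C^j$. In particular $\E(H^n)_{00}\le(C\sqrt n)^n$. Hence $\mu_b$ is determined by its moments, and its Laplace transform may be computed term by term. Until Lemma 3 the expansions refer to $\Pi=1$.

We expand the average in (\ref{Wick}) in joint cumulants $\kappa$. This gives a sum over the partitions $\pi$ of the vertex set. By independence, a term vanishes unless $x$ is constant on every block of $\pi$. Call $(\mathfrak m,\pi)$ a \emph{diagram}, and call a vertex \emph{marked} if its block has at least two elements.

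Now delete repeatedly the unmarked non-root leaves. Then erase the unmarked non-root vertices of degree two, merging their edges. The result is a \emph{reduced} diagram, in which every unmarked non-root vertex has degree at least three. This reduction is standard in enumeration \cite{Wright}, and a version of it underlies \cite{S97,Sodin}.

Each diagram with a given reduction is obtained exactly once by subdividing the edges and inserting a sequence of planted plane trees in each corner. The distinguished corner counts twice, unless the reduced map is a single vertex. Since $\sum_yS_{xy}=1$, the sum $u(z)$ over planted trees solves the Dyson equation (compare \cite{Pastur,S95})
\bq\label{Dyson}
u=\E\gamma,\qquad \gamma=\frac{w}{z-h-wu}.
\ee
The insertion of trees replaces $\gamma^0$ by $\gamma$. The subdivision replaces $S$ by
\bq\label{Theta}
\Theta=\sum_{n\ge1}(1-\lambda)^{n-1}S^n,\qquad \lambda=1-\E\gamma^2 .
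\ee
Consequently $G$ is the sum over the reduced diagrams of their values
\bq\label{val}
D(z)=\prod_{B\in\pi}\kappa(\phi_i:i\in B)\cdot\Sigma_D,\qquad \Sigma_D=\sum_x\prod_l\Theta_l .
\ee
Here $\phi_i=\gamma^{\deg i}$ for $i\ne o$ and $\phi_o=\gamma^{\deg o+1}/w$. The sum runs over the $x$ which are constant on blocks and have $x_o=0$. Each coefficient of $G$ receives finitely many contributions. The single vertex gives the planar Green function $G^0=\E(\gamma/w)$.

The coefficients of the series $\gamma$ are increasing functions of $h$ and $w$. By Harris' inequality their covariances are nonnegative, so $\Var\gamma$ is a positive series.

\medskip\noindent
{\bf Lemma 1.} {\it The series $u,\gamma$ converge at $z=E+\omega$, $\omega\ge0$, and there
\bq\label{rough}
\gamma\le\frac{C}{1+\omega},\qquad \Var\gamma\le\frac{Cv}{(1+\omega)^2},\qquad \lambda\asymp\min(\sqrt\omega,1).
\ee
Also $a,g\asymp1$. Put $K=\sqrt{a^3/g}$. As $\omega\downarrow0$, up to factors $1+O(\sqrt\omega)$ uniform in $b$,
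\bq\label{fine}
\begin{gathered}
G^0(E)-G^0(z)\simeq K\sqrt\omega,\qquad \lambda\simeq2\sqrt{ag\omega},\\
\E(\gamma^2/w)\simeq a,\qquad \E\gamma^3\simeq g,\qquad \Var\gamma\simeq v .
\end{gathered}
\ee}

\noindent{\it Proof.} For $z\ge E$ the map $u\mapsto\E[w/(z-h-wu)]$ is increasing and sends $[0,u_*]$ into itself. Its iterates, started at $0$, increase coefficientwise to the series $u$. So the series converges, $u\le u_*$, and $\gamma\le w/(\omega+\delta)$.

By (\ref{reg}), $u_*\le1$, and $\gamma_*\ge1$ with positive probability. Hence $E\le C$. It follows that $\gamma_*\asymp1$, and that $\gamma\asymp1$ for $\omega\le1$.

Put $\Delta=u_*-u\ge0$ and $Y=\Delta+\omega/w$. Then
\[
\gamma=\gamma_*-\gamma_*\gamma Y=\gamma_*-\gamma_*^2Y+\gamma_*^2\gamma Y^2 .
\]
Averaging and using (\ref{reg}) we get $\E(\gamma_*^2\gamma Y^2)=a\omega$. This gives first $\Delta=O(\sqrt\omega)$, and then $g\Delta^2=a\omega+O(\omega^{3/2})$. Thus
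\[
\gamma=\gamma_*-\gamma_*^2\sqrt{a\omega/g}+O(\omega).
\]
Since $\lambda$ increases with $\omega$, all claims follow except those on the variance.

For these, regard $\gamma$ as a function on the smallest rectangle containing the support of $(h,w)$. By independence, the inequality in (\ref{reg}) holds on all of it. The derivatives $\partial_h\gamma=\gamma^2/w$ and $\partial_w\gamma=\gamma^2(z-h)/w^2$ are at most $C/(1+\omega)$. They are at least $c$ at $\omega=0$, and they differ from their values there by $O(\sqrt\omega)$.

Conditioning on $h$ or on $w$ gives $v\ge c(\Var h+\Var w)$. The Efron--Stein inequality then gives $\Var\gamma\le Cv/(1+\omega)^2$ and $\Var(\gamma-\gamma_*)\le Cv\omega$. \hfill$\Box$

\medskip
We also need standard facts about $S$. The profile is bounded below on some cube. So the Fourier transform of $S$ satisfies, for $P\in[-\pi,\pi]^d$,
\bq\label{hatS}
|\hat S(P)|\le1-c\min(b^2|P|^2,1),\qquad \int\hat S^2\,dP\le Cb^{-d}.
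\ee
Moreover $1-\hat S(P)=(1+o(1))\,b^2P\cdot QP$ when $b\to\infty$ and $b|P|\to0$.

Write $\|\cdot\|$ for the largest matrix element. From (\ref{hatS}) and $\|S\|\le Cb^{-d}$ we get $\|S^n\|\le Cb^{-d}n^{-d/2}$. For $z>E$ and $d\le3$ this implies
\bq\label{prop}
\begin{gathered}
\sum_y\Theta_{xy}=\frac1\lambda,\qquad \|\Theta^2\|\le Cb^{-d}\lambda^{d/2-2},\\
\|\Theta\|\le Cb^{-d}\sum_{n\ge1}(1-\lambda)^{n-1}n^{-d/2}.
\end{gathered}
\ee

\medskip
{\bf 3.} The scaling variable $\zeta$ suited to the edge is defined by
\bq\label{scale}
z=E+\eta\zeta,\qquad \eta=\frac1{ag}\Big(\frac{g^2v}{4\pi q\,b^d}\Big)^{1/p},\qquad p=2-\frac d4>1 .
\ee
The rescaled density of states is $\sigma^{(b)}(I)=\mu_b(E+\eta I)/(K\eta^{3/2})$.

Let ${\cal G}_k$ be the set of connected graphs with a root of degree one and $2k-1$ vertices of degree three, with a cyclic order of the half-edges at each vertex. Self-loops and multiple edges are allowed. The graphs are taken up to isomorphisms preserving the root and the cyclic orders. They have $3k-1$ edges, $k$ independent cycles and no nontrivial automorphisms. Put
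\bq\label{ck}
c_k=\sum_{\Gamma\in{\cal G}_k}\int_{\mathbb R_+^{3k-1}}\frac{e^{-2\sum_l\alpha_l}\,d\alpha}{\big[(4\pi)^k\Psi_\Gamma(\alpha)\big]^{(d-2)/2}},\qquad
\Psi_\Gamma(\alpha)=\sum_T\prod_{l\notin T}\alpha_l ,
\ee
where $T$ runs over the spanning trees of $\Gamma$. These are the $k$-loop Feynman integrals of a cubic theory in dimension $d-2$.

\medskip\noindent
{\bf Theorem 1.} {\it Let $d\le3$ and let the assumptions of Section 1 hold. For every $t>0$,
\bq\label{main}
\lim_{b\to\infty}\int e^{t\varepsilon}\sigma^{(b)}(d\varepsilon)=\Lambda_d(t):=\frac{t^{-3/2}}{2\sqrt\pi}+\sum_{k\ge1}c_k\frac{t^{kp-3/2}}{\Gamma(kp-1/2)} .
\ee
Here $c_k\le(Ck)^k$, so the series converges. There is a unique positive measure $\sigma_d$ on $\mathbb R$ with $\int e^{t\varepsilon}\sigma_d(d\varepsilon)=\Lambda_d(t)$ for all $t>0$. Whenever $\varepsilon$ is not an atom of $\sigma_d$, we have $\sigma^{(b)}((\varepsilon,\infty))\to\sigma_d((\varepsilon,\infty))$.}

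\medskip
The origin of this result can be seen formally. In the variables (\ref{scale}) the Dyson equation at fixed $h_x,w_x$ becomes
\[
\nabla^2y+y^2=\zeta-\sqrt{4\pi}\,\xi(x),
\]
with a white noise $\xi$ in place of the linear term of the Painlev\'e equation of \cite{S95}. Equations of this kind are expected to lose two dimensions \cite{AIM,PS}.

The closest earlier work is that of Harris and Lubensky and of Lubensky and McKane \cite{HL}. At the level of replica field theory they related a mean-field band edge to branched polymers and to the Yang--Lee singularity. For hard-core branched polymers the reduction is a theorem of Brydges and Imbrie \cite{BI}. For full matrices, which correspond to $d=0$, a random diagonal shifts the edge by a Gaussian amount \cite{LS}.

We shall not use the stochastic equation. Its perturbation series diverges, but the Laplace transform turns it into a convergent one. The main task is to bound all diagrams uniformly in $b$.

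For a reduced diagram, identify the vertices within each block, and let $L$ be the number of independent cycles of the quotient graph. Only the single vertex has $L=0$. Call a block \emph{good} if it consists of two non-root leaves. Call a diagram \emph{leading} if its map is a tree with an unmarked root of degree one, all other leaves lie in good blocks, and all remaining vertices are unmarked and of degree three.

The small parameter will be
\[
\theta=\frac{\chi}{b^d\eta},\qquad \chi=\eta^{-1/4},\ \ \log(1/\eta),\ \ 1\quad\mbox{for }d=1,2,3 .
\]
Since $\eta^p\asymp vb^{-d}$, we have $\eta\to0$, and (\ref{weak}) gives $\theta\to0$.

\medskip\noindent
{\bf Lemma 2.} {\it There are positive series $\bar D\succeq D$ such that, for all $L\ge1$ and $\zeta\ge1$,
\bq\label{bound}
\sum_{D\ {\rm with}\ L\ {\rm cycles}}\bar D(E+\eta\zeta)\le\sqrt{\eta\zeta}\,\Big[CL\Big(\zeta^{-p}+\frac\theta\zeta\Big)\Big]^L .
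\ee
If $D$ has $L\ge1$ cycles and is not leading, then $\bar D(E+\eta)\le C_L\sqrt\eta\,(\theta+\sqrt\eta)$.}

\medskip\noindent
{\it Proof.} Let the map have $n$ edges and $r$ independent cycles. Put $j=\sum_B(|B|-1)$, so that $L=r+j$. Let $k\le j$ be the number of good blocks.

In the quotient graph the good blocks have degree two. The other non-root vertices, say $N$ of them, have degree at least three. The sum of $\deg-2$ over all vertices is $2L-2$. Therefore
\bq\label{count}
N\le2L-1,\qquad L\le n=L+N+k<4L .
\ee
The diagram is leading exactly when $k=L$ and $N=2L-1$.

In $\Sigma_D$ we first sum over the positions of the good blocks. Each gives at most $\|\Theta^2\|$. Only leaves of the map have been removed, so the rest of the quotient is connected. It has a spanning tree with $N$ edges, and $L-k$ further edges. Bounding the latter by $\|\Theta\|$ we obtain
\bq\label{Sigma}
\Sigma_D\le\|\Theta^2\|^k\,\|\Theta\|^{L-k}\,\lambda^{-N}.
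\ee

To define $\bar D$, keep the positive factor $\Var\gamma$ for each good block. Express every other cumulant through moments and drop the signs. For a block $B$ the moduli of the coefficients add up to at most $2^{|B|}|B|!$. By (\ref{rough}), the product over the blocks is then at most $C^nv^k(1+\omega)^{-2n}\prod|B|!$, where $\omega=\eta\zeta$.

From (\ref{rough}), (\ref{prop}) and $p\le2$ we have, for all $\zeta\ge1$,
\[
\frac{v\|\Theta^2\|}{\lambda^2(1+\omega)^2}\le\frac{Cv}{b^d\omega^p}\le C\zeta^{-p},\qquad
\frac{\|\Theta\|}{\lambda^2(1+\omega)^2}\le\frac{C\chi}{b^d\omega}=\frac{C\theta}\zeta .
\]
Together with (\ref{count}) and (\ref{Sigma}) this yields
\bq\label{one}
\bar D(E+\eta\zeta)\le C^L\,\lambda^{2L-N}\,\zeta^{-pk}(\theta/\zeta)^{L-k}\prod_B|B|!\ .
\ee
Since $\lambda\le\min(1,C\sqrt{\eta\zeta})$, the claim about non-leading diagrams follows.

For (\ref{bound}) it remains to show that $\prod|B|!$, summed over the diagrams, is at most $(CL)^L$. Let $A$ be an $n\times n$ GOE matrix with off-diagonal variance one. Wick's theorem and the Gaussian tail bound for its operator norm give
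\[
\sum_{\rm gluings}n^{\,n+1-r}=\E\,{\rm Tr}A^{2n}\le n(Cn)^n .
\]
So there are at most $C^nn^r$ maps with given $n,r$. The sum of $\prod|B|!$ over the partitions of $m\le n+1$ vertices into $m-j$ blocks is the Lah number
\[
\binom{m-1}{j}\frac{m!}{(m-j)!}\le2^mm^j .
\]
Now sum over $n<4L$ and $r+j=L$. \hfill$\Box$

\medskip
The same estimate removes the restriction to Gaussian entries.

\medskip\noindent
{\bf Lemma 3.} {\it For general entries, $G-G_{\rm Gauss}\preceq\sum_{L\ge1}U_L$. The $U_L$ are positive series bounded by the right side of (\ref{bound}), and $U_L(E+\eta)\le C_L\sqrt\eta\,\theta$.}

\medskip\noindent
{\it Proof.} The difference is (\ref{Wick}) with $\Pi-1$ in place of $\Pi$. Expand it in cumulants as before. Let $J$ be the set of edges of $\mathfrak m$ which share their lattice bond with another edge. Then $|\Pi-1|\le C^{|J|}$, and $\Pi=1$ if $J$ is empty.

Let $\pi'$ be the partition which groups the marked vertices and the endpoints of $J$ according to their positions, all other vertices being singletons. Then $\pi$ refines $\pi'$. In the quotient by $\pi'$, each edge of $J$ has the same endpoints as another edge of $J$.

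We obtain a majorant by summing over all triples $(J,\pi,\pi')$ with these properties and $J\ne\emptyset$, requiring of $x$ only that it be constant on the blocks of $\pi'$. We reduce as in Section 2, but keep the edges of $J$ and their endpoints. These edges carry $S$ instead of $\Theta$. The cumulants are majorized as in Lemma 2. Let $U_L$ collect the terms whose quotient by $\pi'$ has $L$ cycles. Each class of $m\ge2$ parallel edges of $J$ gives at least $m-1$ cycles, so $|J|\le2L$.

In the quotient, each component of the subgraph formed by $J$ contains a cycle. Contract a spanning tree of each component. This preserves $L$, and turns each non-root component into a vertex of degree at least three. A non-root vertex of degree two is now a good block of $\pi$ not touched by $J$. Let $k$ be the number of these. Their removal leaves a connected graph which still has a cycle, so $k<L$.

The count (\ref{count}) applies to the contracted graph. Hence $N\le2L-1$, and the map has between $L$ and $6L$ edges. Choose a spanning tree containing the contracted edges. Since $\sum_yS_{xy}=1$ and $\|S\|\le\|\Theta\|$, we get (\ref{Sigma}) again.

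The sum of $\prod_{B\in\pi}|B|!$ over the refinements of $\pi'$ is at most $\prod_{B'\in\pi'}2^{|B'|}|B'|!$. There are at most $2^{6L}$ choices of $J$. So (\ref{one}) and the counting after it hold with $\pi'$ in place of $\pi$. The inequality $k<L$ supplies the factor $\theta$. \hfill$\Box$

\medskip
{\bf 4.} We turn to the leading diagrams. Let $G_k$ be the sum of those with $k$ good blocks. It is a positive series:
\bq\label{Gk}
G_k=\E(\gamma^2/w)\,(\E\gamma^3)^{2k-1}(\Var\gamma)^k\sum_D\Sigma_D .
\ee

\noindent
{\bf Lemma 4.} {\it For fixed $k\ge1$ and $\zeta>0$, we have $G_k(E+\eta\zeta)/(K\sqrt\eta)\to c_k\zeta^{1/2-kp}$.}

\medskip\noindent
{\it Proof.} A leading diagram is a planted plane binary tree whose $2k$ leaves are matched in pairs. Join each pair and erase the junction. This gives a graph $\Gamma\in{\cal G}_k$ with a spanning tree $T$, formed by the edges which were not joined. Cutting the edges outside $T$ reverses the operation. So leading diagrams correspond bijectively to pairs $(\Gamma,T)$.

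The edges of $T$ carry $\Theta$, and the others carry $\Theta^2$. Thus
\[
\Sigma_D=\int\prod_{l\in T}\hat\Theta(P_l)\prod_{l\notin T}\hat\Theta(P_l)^2\frac{dP_l}{(2\pi)^d},\qquad
\hat\Theta=\frac{\hat S}{1-(1-\lambda)\hat S},
\]
where the momenta on $T$ are fixed by conservation at the vertices.

We always have $|\lambda\hat\Theta|\le1$. By (\ref{hatS}), the integral of $\hat\Theta^2$ over $|P|>1/b$ is at most $Cb^{-d}$. This is $o(b^{-d}\lambda^{d/2-2})$, so the region where some $|P_l|>1/b$, $l\notin T$, is negligible.

For $|P|\le1/b$ put $P=\sqrt\lambda\,Q^{-1/2}P'/b$. Then $|\lambda\hat\Theta|\le C/(1+|P'|^2)$, which is square integrable for $d\le3$, and $\lambda\hat\Theta\to1/(1+|P'|^2)$. Dominated convergence gives
\[
\Sigma_D=(1+o(1))\,\frac{\lambda^{1-2kp}}{(qb^d)^k}\,I_{\Gamma,T},\qquad
I_{\Gamma,T}=\int\prod_{l\in T}\frac1{1+|P_l|^2}\prod_{l\notin T}\frac{dP_l/(2\pi)^d}{(1+|P_l|^2)^2}.
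\]

Write $(1+|P|^2)^{-1}=\int_0^\infty e^{-\alpha(1+|P|^2)}d\alpha$. The square has the same representation with an additional factor $\alpha$. By Kirchhoff's theorem, the determinant of the quadratic form $\sum_l\alpha_lP_l^2$ in the $k$ loop momenta is $\Psi_\Gamma$, whatever the tree $T$. Hence
\[
I_{\Gamma,T}=\int e^{-\sum\alpha_l}\,\big[(4\pi)^k\Psi_\Gamma\big]^{-d/2}\prod_{l\notin T}\alpha_l\ d\alpha .
\]
The sum over $T$ supplies one factor $\Psi_\Gamma$, and so replaces $d$ by $d-2$. This step is the classical graph-by-graph form of dimensional reduction \cite{AIM,PS}.

Rescaling $\alpha$ by $2$, we find $\sum_{\Gamma,T}I_{\Gamma,T}=(4\pi)^{-k}2^{2kp-1}c_k$. By (\ref{fine}) and (\ref{Gk}),
\[
G_k(E+\eta\zeta)=(1+o(1))\,\frac ag\Big(\frac{g^2v}{4\pi qb^d}\Big)^kc_k\,(ag\eta\zeta)^{1/2-kp}.
\]
The definition (\ref{scale}) of $\eta$ turns this into the claim. \hfill$\Box$

\medskip\noindent
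{\it Proof of Theorem 1.} Lemma 4 and (\ref{bound}) at $\zeta=1$ give $c_k\le(Ck)^k$. For $f=\sum f_nz^{-n-1}$ put
\[
f^\sharp(t)=\frac{e^{-Et/\eta}}{K\eta^{3/2}}\sum_nf_n\frac{(t/\eta)^n}{n!}.
\]
Then $G^\sharp(t)=\int e^{t\varepsilon}\sigma^{(b)}(d\varepsilon)$. For positive $f$ and $\zeta\ge0$,
\bq\label{Lap}
\int_0^\infty e^{-\zeta t}f^\sharp(t)\,dt=\frac{f(E+\eta\zeta)}{K\sqrt\eta}.
\ee

Fix $0<t_1<t_2$. To the terms with $L$ cycles we apply (\ref{bound}) and (\ref{Lap}) with the choice $\zeta=L$:
\[
\int_0^{t_2}\Big(\sum_{D\ {\rm with}\ L\ {\rm cycles}}\bar D^\sharp+U_L^\sharp\Big)dt\le\sqrt L\,\big[Ce^{t_2}(L^{1-p}+\theta)\big]^L .
\]
Since $p>1$ and $\theta\to0$, this is at most $2^{-L}$ for all large $L$ and $b$. We may therefore sum the expansion of $\int_{t_1}^{t_2}G^\sharp dt$ and pass to the limit term by term.

The non-leading diagrams and the $U_L$ vanish in the limit, by Lemmas 2 and 3 and (\ref{Lap}) at $\zeta=1$.

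For $G_k^\sharp\ge0$ we use Lemma 4 and the continuity theorem for Laplace transforms of positive measures \cite[XIII.1]{Feller}. The integral of $G_k^\sharp$ over $[t_1,t_2]$ tends to that of the $k$-th term of (\ref{main}).

For the planar term, (\ref{fine}) shows that the Laplace transform of $(1-e^{-t})(G^0)^\sharp$ tends to $\sqrt{\zeta+1}-\sqrt\zeta$. This is the transform of $(1-e^{-t})t^{-3/2}/(2\sqrt\pi)$, and the same theorem applies.

Thus $\int_{t_1}^{t_2}G^\sharp dt\to\int_{t_1}^{t_2}\Lambda_d\,dt$. The functions $G^\sharp$ are positive and convex, so each value is at most the average over a centered interval. They are therefore locally bounded and equicontinuous on $(0,\infty)$, and (\ref{main}) follows.

The moment generating functions of the finite measures $e^\varepsilon\sigma^{(b)}(d\varepsilon)$ now converge on $(-1,\infty)$. So these measures converge weakly to the unique measure with the limiting generating function. This gives the remaining claims. \hfill$\Box$

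\medskip
{\bf 5.} For $d=2$ and $d=3$ the reduced theory is an ordinary integral and a problem of quantum mechanics, both with the potential $\zeta y-y^3/3$. We now show that the density of states is given by their exact solutions. Throughout, $\Im\zeta>0$ and powers take their principal values, unless stated otherwise.

For $d=3$ we use a theorem of Grecchi and Martinez \cite{GM}. For $\beta\in\mathbb C\setminus(-\infty,0]$ the operator $-d^2/dx^2+x^2+i\sqrt\beta\,x^3$ on $L^2(\mathbb R)$ has an eigenvalue $e_0(\beta)$ which continues the harmonic ground state. It is analytic in the cut plane, and
\bq\label{GM}
e_0(\beta)=1+\beta\int_0^\infty\frac{\nu(ds)}{1+\beta s}.
\ee
Here $\nu$ is a positive measure with finite moments, and the formal expansion of (\ref{GM}) is the Rayleigh--Schr\"odinger series $1+\frac{11}{16}\beta+\dots$. Define
\bq\label{E3}
{\cal E}_3(\zeta)=-\frac23\zeta^{3/2}+\frac{\zeta^{1/4}}{\sqrt2}\,e_0\Big(-\frac{\zeta^{-5/4}}{9\sqrt2}\Big).
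\ee
The substitution $y=-\sqrt\zeta+(4\zeta)^{-1/8}x$ identifies ${\cal E}_3$ as the complex ground state energy of $-\frac12\,d^2/dy^2+\zeta y-y^3/3$.

\medskip\noindent
{\bf Theorem 2.} {\it The limit in Theorem 1 for $d=2$ is
\bq\label{d2}
\sigma_2(d\varepsilon)=\frac{d\varepsilon}{\pi^2\,[\Ai(\varepsilon)^2+\Bi(\varepsilon)^2]} .
\ee
For $d=3$, and every real $\varepsilon$ which is not an atom of $\sigma_3$,
\bq\label{d3}
\sigma_3((\varepsilon,\infty))=\frac1\pi\Im{\cal E}_3(\varepsilon+i0).
\ee}

\noindent{\it Proof.} Let ${\cal C}$ be the path which goes from $0$ to $1$ and then vertically to $1-i\infty$. We have $\int|e^{t\varepsilon}|\sigma_d(d\varepsilon)=\Lambda_d(\Re t)$, and $t\Lambda_d(t)$ is integrable at $0$. So Fubini's theorem gives
\bq\label{St}
\int\frac{\sigma_d(d\varepsilon)}{(\zeta-\varepsilon)^2}=\int_{\cal C}te^{-\zeta t}\Lambda_d(t)\,dt .
\ee
For single powers, $\int_{\cal C}e^{-\zeta t}t^{\alpha-1}dt=\Gamma(\alpha)\zeta^{-\alpha}$ when $\alpha>0$.

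The infinite series is handled as follows. Let $\varrho$ be a positive measure on $[0,\infty)$ with an exponential moment, and let $\varrho_j$ be its moments. For $1<p<2$ put $R(t)=\sum_{j\ge0}\varrho_jt^{jp}/\Gamma(1+jp)$. We claim that $R$ is bounded on ${\cal C}$ and that
\bq\label{ML}
\int_{\cal C}e^{-\zeta t}R(t)\,dt=\hat R(\zeta):=\int\frac{\zeta^{p-1}}{\zeta^p-s}\,\varrho(ds).
\ee

Indeed, $R(t)=\int{\cal M}(st^p)\varrho(ds)$, where ${\cal M}(x)=\sum x^j/\Gamma(1+jp)$ is the Mittag-Leffler function. In the sector $|\arg x|\le p\pi/2$ one has ${\cal M}(x)=p^{-1}\exp(x^{1/p})+O(1/|x|)$ \cite[18.1]{Erd}. Hence
\[
|{\cal M}(st^p)|\le C\exp(s^{1/p}\Re t),\qquad \Re t\ge0 .
\]
Take a single $s$ and $\Re\zeta>s^{1/p}$. The path may be moved to the positive axis, where termwise integration gives $\zeta^{p-1}/(\zeta^p-s)$. By analyticity this holds for all $\Im\zeta>0$. Integration against $\varrho$ proves (\ref{ML}). Both sides may be differentiated in $\zeta$.

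\smallskip
\emph{The case $d=2$, $p=3/2$.} Here $c_k=2^{1-3k}|{\cal G}_k|$ and $c_1=1/4$. For $k\ge2$, delete the root edge of a graph and split the adjacent vertex into two leaves. Either the graph falls into an ordered pair of graphs, or it is a member of ${\cal G}_{k-1}$ with a second leg attached to one side of one of its $3k-4$ edges. Thus
\[
|{\cal G}_k|=\sum_{i=1}^{k-1}|{\cal G}_i||{\cal G}_{k-i}|+(6k-8)|{\cal G}_{k-1}| .
\]
Equivalently, $-\sqrt\zeta+\sum c_k\zeta^{1/2-3k/2}$ is the unique series of this form which solves $m'=m^2-\zeta$.

Let $Z=\Bi-i\Ai$ and ${\cal E}_2=-\log Z$, with $\Im{\cal E}_2(+\infty)=0$. Then $m={\cal E}_2'$ solves the same Riccati equation. By the Wronskian of $\Ai$ and $\Bi$, the function $\rho=-\pi^{-1}\Im m$ on the real axis is the density in (\ref{d2}).

Now $Z(\zeta)$ is proportional to $\Ai(x)$, where $x=e^{-2\pi i/3}\zeta$. So $Z$ has no zeros in the sector $0\le\arg\zeta\le4\pi/3$, and there $m$ has the above series as its asymptotic expansion. In this sector consider
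\[
1+\frac{m(\zeta)}{\sqrt\zeta}=1+\frac{\Ai'(x)}{\sqrt x\,\Ai(x)}
\]
as a function of $s=\zeta^{3/2}\in\mathbb C\setminus[0,\infty)$. It is analytic, and real for $s<0$. It is $O(|s|^{-1/3})$ at zero and $O(|s|^{-1})$ at infinity. Cauchy's formula therefore gives
\[
m=-\sqrt\zeta+\hat R,\qquad \varrho(ds)=s^{-1/3}\rho(s^{2/3})\,ds .
\]
This $\varrho$ decays exponentially, and comparison of the expansions shows that $\varrho_j=c_{j+1}$. Hence $\Lambda_2=t^{-3/2}/(2\sqrt\pi)+R$. By (\ref{St}) and (\ref{ML}) we obtain, for $d=2$,
\bq\label{second}
\int\frac{\sigma_d(d\varepsilon)}{(\zeta-\varepsilon)^2}=-{\cal E}_d''(\zeta).
\ee

\smallskip
\emph{The case $d=3$, $p=5/4$.} As a formal series, ${\cal E}_3'$ is the ground state average of $y$. Put $y=-\sqrt\zeta+\phi$. In the standard linked-cluster form of perturbation theory (see for example \cite{BW}), the average of $\phi$ is the sum of the connected one-point graphs on the line. The vertex is $\phi^3/3$ and the propagator is $(P^2+2\sqrt\zeta)^{-1}$.

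Each $\Gamma\in{\cal G}_k$ arises from $(2k-1)!\,3^{2k-1}$ contractions, and so has coefficient one. In the parameters $\alpha$ its value is
\[
\int e^{-2\sqrt\zeta\sum\alpha_l}\,[(4\pi)^k\Psi_\Gamma]^{-1/2}d\alpha .
\]
By (\ref{ck}), the formal series of ${\cal E}_3'$ is therefore $-\sqrt\zeta+\sum c_k\zeta^{1/2-5k/4}$. The first values are $c_1=1/(4\sqrt2)$ and $c_2=11/288$.

On the other hand, (\ref{GM}) and (\ref{E3}) give
\bq\label{E3R}
{\cal E}_3=-\tfrac23\zeta^{3/2}+2^{-1/2}\zeta^{1/4}-\hat R,
\ee
where $\varrho$ is a rescaled copy of $\nu$. Comparing the series we get $c_{j+2}=(1+jp)\varrho_j$. Since $c_k\le(Ck)^k$, the measure $\varrho$ has an exponential moment. Moreover
\[
\Lambda_3(t)=\frac{t^{-3/2}}{2\sqrt\pi}+c_1\frac{t^{-1/4}}{\Gamma(3/4)}+tR(t).
\]
So (\ref{St}) and (\ref{ML}) yield (\ref{second}) for $d=3$ as well.

\smallskip
\emph{Inversion.} Fix a real $\varepsilon_0$ and integrate (\ref{second}) twice. Then ${\cal E}_d$ is the sum of three terms: the integral $\int_{\varepsilon'>\varepsilon_0}\log(\zeta-\varepsilon')\sigma_d(d\varepsilon')$, a function which is analytic and real on $(\varepsilon_0,\infty)$, and an affine function. Hence
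\[
\Im{\cal E}_d(\varepsilon+i0)-\pi\sigma_d((\varepsilon,\infty))
\]
is affine on $(\varepsilon_0,\infty)$, away from the atoms.

Both terms of this difference are integrable at $+\infty$. For the second this follows from $\Lambda_d(1)<\infty$. For the first it follows from the decay of $\Ai/\Bi$ when $d=2$, and from (\ref{E3R}) and the finiteness of $\varrho$ when $d=3$. So the affine function vanishes. This proves (\ref{d3}) and, after differentiation, (\ref{d2}). \hfill$\Box$

\medskip
The density (\ref{d2}) behaves as $\sqrt{|\varepsilon|}/\pi$ inside the spectrum and as $\pi^{-1}\sqrt\varepsilon\exp(-\frac43\varepsilon^{3/2})$ outside. Its mass on $(0,\infty)$ is $\pi^{-1}\arctan(\Ai(0)/\Bi(0))=1/6$. So in two dimensions the fraction of levels beyond the planar edge is $(1+o(1))K\eta^{3/2}/6$. Up to reflection and a choice of units, the function in (\ref{d2}) is also Halperin's \emph{integrated} density of states for white noise on the line \cite{Halperin}.

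In three dimensions, for $\varepsilon>0$, the quantity $2\Im{\cal E}_3(\varepsilon+i0)$ is the decay rate of the metastable ground state of the cubic well. By (\ref{d3}), the number of levels above $\varepsilon$ is proportional to this rate.

For $d=1$, condition (\ref{weak}) says exactly that $\eta$ is much larger than the window $b^{-4/5}$ of the homogeneous band. In this dimension we have the convergent series (\ref{main}) but no closed form. The restriction $d\le3$ was used in (\ref{prop}), in Lemma 4 and in the inequality $p>1$, and we make no claim for $d\ge4$. The theorems concern the density of states; they do not give the statistics of individual levels or the shape of the eigenvectors.

\begin{thebibliography}{99}

\bibitem{S95} P.~G.~Silvestrov, Statistics of random quasi 1D Hamiltonian with slowly varying parameters. Painlev\'e again, arXiv:cond-mat/9503077.

\bibitem{S97} P.~G.~Silvestrov, Summing graphs for random band matrices, Phys. Rev. E {\bf 55} (1997) 6419.

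\bibitem{Sodin} S.~Sodin, The spectral edge of some random band matrices, Ann. of Math. {\bf 172} (2010) 2223.

\bibitem{LZ} D.-Z.~Liu and G.~Zou, Edge statistics for random band matrices, arXiv:2401.00492.

\bibitem{FLD} Y.~V.~Fyodorov and P.~Le~Doussal, arXiv:2610.27154; Y.~V.~Fyodorov, arXiv:2611.21067.

\bibitem{Wright} E.~M.~Wright, J. Graph Theory {\bf 1} (1977) 317; G.~Chapuy, M.~Marcus and G.~Schaeffer, SIAM J. Discrete Math. {\bf 23} (2009) 1587.

\bibitem{Pastur} L.~A.~Pastur, Theor. Math. Phys. {\bf 10} (1972) 67.

\bibitem{AIM} A.~Aharony, Y.~Imry and S.-K.~Ma, Phys. Rev. Lett. {\bf 37} (1976) 1364.

\bibitem{PS} G.~Parisi and N.~Sourlas, Phys. Rev. Lett. {\bf 43} (1979) 744; {\bf 46} (1981) 871.

\bibitem{HL} A.~B.~Harris and T.~C.~Lubensky, Phys. Rev. B {\bf 23} (1981) 2640; T.~C.~Lubensky and A.~J.~McKane, J. Physique Lett. {\bf 42} (1981) L331.

\bibitem{BI} D.~C.~Brydges and J.~Z.~Imbrie, Branched polymers and dimensional reduction, Ann. of Math. {\bf 158} (2003) 1019.

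\bibitem{LS} J.~O.~Lee and K.~Schnelli, Edge universality for deformed Wigner matrices, Rev. Math. Phys. {\bf 27} (2015) 1550018.

\bibitem{Feller} W.~Feller, {\it An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley, 1971.

\bibitem{GM} V.~Grecchi and A.~Martinez, The spectrum of the cubic oscillator, Commun. Math. Phys. {\bf 319} (2013) 479.

\bibitem{Erd} A.~Erd\'elyi et al., {\it Higher Transcendental Functions}, vol.~III, McGraw-Hill, 1955.

\bibitem{BW} C.~M.~Bender and T.~T.~Wu, Anharmonic oscillator, Phys. Rev. {\bf 184} (1969) 1231.

\bibitem{Halperin} B.~I.~Halperin, Phys. Rev. {\bf 139} (1965) A104.

\end{thebibliography}

\end{document}
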